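# A Short Consistency Proof for Functional Change Point Detection via the Adjacent Deviation Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Feng and Zhu (2025) locate mean changes in functional data by estimating the Adjacent Deviation Subspace (ADS) and applying a ridge-ratio criterion, MPULSE, to the projected data. This paper gives an elementary consistency proof for the whole procedure in their setting: independent curves with finite variance, and finitely many fixed changes spaced proportionally to the sample size. A lag-one identity handles the dimension reduction. One descent inequality then gives both the number and the locations of the changes. The theorem as printed needs two further hypotheses: the ridge must vanish, and it must dominate the moving averages of the projected noise. Under the original tuning conditions, these are necessary and sufficient for consistency at all thresholds. A finite fourth moment implies the second hypothesis, while no moment of lower order suffices in general.

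**Keywords:** Change point detection, Dimension reduction, Functional data, Ridge ratio.

## 1 Introduction

Change point methods for functional data often begin by projecting the curves onto a few principal components (Berkes et al., 2009; Aston and Kirch, 2012). A change orthogonal to the retained components is then lost. Yu, Feng and Zhu (2025), hereafter YFZ, project instead onto an estimate of the span of the jumps, which they call the ADS. A kernel version of this reduction appears in Yu et al. (2023).

To locate the changes, YFZ extend the univariate PULSE criterion of Zhao, Zhu and Zhu (2023). The criterion forms a ratio of doubly averaged differences and reports one change for each run of indices on which the ratio is below a threshold. We take the main theorem of YFZ to be the consistency of the complete procedure, their Theorem 4.1, together with the dimension reduction results behind it, their Theorems 2.1–2.3 and 2.5. Their limit distributions and tests are separate results and are not treated here.

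The delicate point is to count the runs. Uniform closeness to a population curve does not prevent a sample curve from crossing the threshold repeatedly. Moreover, MPULSE takes a minimum over estimated coordinates, and in some of them a jump may be only as large as the ridge. Related methods avoid repeated crossings by discarding short or neighbouring exceedances (Eichinger and Kirch, 2018; Huang et al., 2022). MPULSE has no such step.

In this paper, we argue directly on the sample criterion. Each change has a short core of indices on which the criterion is below the threshold. *At any other index where it is below the threshold, one step towards the core strictly decreases it.* This single fact excludes false runs, shows that a run cannot break up, and places each minimizer in its core.

The closest earlier analysis is that of Zhao, Zhu and Zhu (2023). They introduced the second averaging to smooth the criterion, tabulated the averaged signal piece by piece, and described the population ratio on seven ranges of indices. Our argument needs no such table and no separate proofs for the number and the locations. Its probabilistic tools are Chebyshev's, Kolmogorov's and Bernstein's inequalities. The proofs of YFZ are in a supplement that is not part of their arXiv text and was unavailable to us, so we cannot compare with them line by line.

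Several ingredients are known. The relation between successive differences and lag-one products is classical in the theory of the von Neumann (1941) ratio. Bathia, Yao and Ziegelmann (2010) use lagged covariances to remove noise from curves. Cheng, He and Schwartzman (2020) control derivatives of smoothed noise to isolate one extremum per jump.

The printed theorem of YFZ is false if only second moments are assumed, so it must be corrected. We prove it for exactly those models and tuning sequences, among the ones YFZ allow, for which its conclusion holds at all thresholds. We also correct the centering in their rate theorem.

Section 2 treats the subspace and Section 3 the change points. Section 4 concludes. All proofs are in the Supplementary Material that follows.

## 2 Adjacent Deviation Subspace (ADS)

### 2.1 Notation and Problem Setup

Let $H=L^2(\mathcal T)$, or any separable real Hilbert space. Write $(x\otimes y)z=\langle y,z\rangle x$, $x^{\otimes2}=x\otimes x$ and $x\odot y=(x\otimes y+y\otimes x)/2$. The Hilbert–Schmidt norm satisfies $\|x\odot y\|_{HS}\le\|x\|\|y\|$. "With high probability" means with probability tending to one. The following assumption restates the model and moment conditions of YFZ.

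**Assumption 2.1.** The observations $Y_i=\mu_i+\epsilon_i\in H$, $1\le i\le n$, are independent. For a fixed $K\ge1$ there are indices $0=z_0<z_1<\dots<z_{K+1}=n$ such that, for $z_{k-1}<i\le z_k$, we have $\mu_i=\mu^{(k)}$ and $\epsilon_i$ is distributed as $\epsilon^{(k)}$. These means and laws do not depend on $n$. With $n_k=z_k-z_{k-1}$,
$$E\epsilon^{(k)}=0,\qquad E\|\epsilon^{(k)}\|^2\le\sigma^2<\infty,\qquad n_k/n\to\pi_k>0 .$$
The jumps $\delta_k=\mu^{(k+1)}-\mu^{(k)}$, $1\le k\le K$, are nonzero.

### 2.2 Identification of ADS

The ADS is $\mathbb S=\operatorname{Span}\{\delta_1,\dots,\delta_K\}$. Let $q$ be its dimension and $P$ the orthogonal projection onto it. With $\bar\mu=n^{-1}\sum_i\mu_i$, put
$$\Gamma_n=\frac1n\sum_{i=1}^n(\mu_i-\bar\mu)^{\otimes2}=\sum_{j<k}\frac{n_jn_k}{n^2}(\mu^{(j)}-\mu^{(k)})^{\otimes2},\qquad \Gamma=\sum_{j<k}\pi_j\pi_k(\mu^{(j)}-\mu^{(k)})^{\otimes2}.$$

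**Theorem 2.1.** *Under Assumption 2.1, $\Gamma$ is a nonnegative Hilbert–Schmidt operator with range $\mathbb S$, and its eigenfunctions with nonzero eigenvalues span $\mathbb S$. For any basis $v_1,\dots,v_q$ of $\mathbb S$, the mean of $(\langle Y_i,v_l\rangle)_{l\le q}$ changes exactly at $z_1,\dots,z_K$.*

### 2.3 Estimation of ADS

The estimator of YFZ is
$$\Delta_n=\frac1n\sum_{i=1}^n(Y_i-\bar Y)^{\otimes2}-\frac1{2n}\sum_{i=1}^{n-1}(Y_{i+1}-Y_i)^{\otimes2}.$$

**Theorem 2.2.** *Under Assumption 2.1, $E\|\Delta_n-\Gamma_n\|_{HS}=O(n^{-1/2})$. Consequently,*
$$\|\Delta_n-\Gamma\|_{HS}=O_p\Big(n^{-1/2}+\max_k|n_k/n-\pi_k|\Big).$$

**Remark 2.1.** The target operator printed in YFZ sums over ordered pairs and equals $2\Gamma$. It has the same range and eigenfunctions as $\Gamma$, but the limit of $\Delta_n$ is $\Gamma$. Their rate $n^{-1/2}$ holds around $\Gamma$ whenever $n_k/n-\pi_k=O(n^{-1/2})$. Some such condition is needed: if $K=1$ and $n_1=\lfloor n/3+n/\log n\rfloor$, then $\|\Gamma_n-\Gamma\|_{HS}$ has order $1/\log n$. None of the later results requires it.

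### 2.4 Dimension Estimation of ADS

Let $\hat\lambda_1\ge\dots\ge\hat\lambda_p$ be the $p$ largest eigenvalues of $\Delta_n$, with orthonormal eigenfunctions $\hat v_l$. Here $p>q$ may depend on $n$. For $\tau_1\in(0,1)$ and a ridge $\rho_n>0$, YFZ use
$$\hat q=\max\Big\{1\le k<p:\ \frac{\hat\lambda_{k+1}+\rho_n}{\hat\lambda_k+\rho_n}\le\tau_1\Big\}.$$
We set $\hat q=1$ if the set is empty.

**Theorem 2.3.** *Under Assumption 2.1, let $\rho_n\to0$ and $\sqrt n\rho_n\to\infty$. Then*
$$\max_{l\le q}\|(I-P)\hat v_l\|=O_p(n^{-1/2}),\tag{2.1}$$
*and, with high probability,*
$$\hat q=q\quad\text{and}\quad\max_{l\le q}|\langle x,\hat v_l\rangle|\ge\frac{\|x\|}{\sqrt{2q}}\ \text{ for all }x\in\mathbb S.\tag{2.2}$$

**Remark 2.2.** The nonzero eigenvalues of $\Gamma$ may coincide, and the individual $\hat v_l$ need not converge.

## 3 Locations of Change Points: MPULSE Criterion

Write $a$ for the integer window length $\tilde\alpha_n$ of YFZ and $c>0$ for their ridge $\tilde c_n$. Let $h$ be an integer with $|h-3a/2|\le1/2$. For a sequence $x$, define
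$$Ax(i)=\frac1a\sum_{j=i}^{i+a-1}x_j,\qquad Dx(i)=Ax(i)-Ax(i+a),\qquad \tilde Dx=A(Dx).$$
The MPULSE statistic, at all indices where it can be computed, is
$$S_n(i)=\min_{l\le\hat q}\frac{|\langle\tilde DY(i),\hat v_l\rangle|+c}{|\langle\tilde DY(i+h),\hat v_l\rangle|+c},\qquad 1\le i\le n-h-3a+2 .$$

Given $\tau\in(0,1)$, a *run* is a maximal interval of indices on which $S_n<\tau$. Let $\hat K$ be the number of runs. Let $i_k$ be any minimizer of $S_n$ over the interior of the $k$th run, or any point of that run if its interior is empty. Put $\hat z_k=i_k+3a$. We call MPULSE *consistent at $\tau$* if, for every $r>0$,
$$\Pr\Big\{\hat K=K,\ \max_{k\le K}|\hat z_k-z_k|<ra\Big\}\to1 .$$

Theorem 4.1 of YFZ asserts consistency under Assumption 2.1 and
$$\frac{c\sqrt a}{\sqrt{\log n}}\to\infty,\qquad\frac{n^{1/4}\log n}{\sqrt a}\to0,\qquad\frac{a\log n}{n}\to0.\tag{3.1}$$
These conditions imply the following weaker one.

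**Assumption 3.1.** $a\to\infty$, $a/n\to0$ and $ac^2\to\infty$.

We measure the noise within the ADS by
$$W_n=\frac1a\max_{|J|\le a}\Big\|\sum_{j\in J}P\epsilon_j\Big\|,$$
where $J$ ranges over intervals in $\{1,\dots,n\}$.

**Theorem 3.1.** *Suppose that the conditions of Theorem 2.3 and Assumption 3.1 hold.*

*(a) If $c\to0$ and $W_n=o_p(c)$, then MPULSE is consistent at every $\tau\in(0,1)$.*

*(b) The condition $W_n=o_p(c)$ holds in each of the following cases:*

- *(3.1) holds and $\Pr(\|P\epsilon^{(k)}\|>x)=O(x^{-4})$ for every $k$, as is true when $E\|\epsilon^{(k)}\|^4<\infty$;*
- *$ac/\sqrt n\to\infty$, with no further moment condition.*

The next theorem shows that the hypotheses of part (a) cannot be weakened. It is not used in the proof of Theorem 3.1.

**Theorem 3.2.** *Suppose that the conditions of Theorem 2.3 and Assumption 3.1 hold.*

*(a) If MPULSE is consistent at every $\tau\in(0,1)$, then $c\to0$ and $W_n=o_p(c)$.*

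*(b) Let $\epsilon_i=\xi_i\delta_1$, where the $\xi_i$ are independent Student $t_\nu$ variables with $2<\nu<4$. Take $a=\lfloor\sqrt n\log^3n\rfloor$ and $c=a^{-1/2}\log n$. Then (3.1) holds and $c\to0$, but MPULSE is consistent at no $\tau\in(0,1)$.*

**Remark 3.1.** YFZ describe their ridge as small, so $c\to0$ is presumably intended there. The substantive correction is the condition on the noise. Theorem 3.1(b) includes the Gaussian and $t_4$ error laws used in their simulations, and Theorem 3.2(b) shows that the exponent 4 is sharp under (3.1). We do not claim that the conditions are necessary for one prescribed threshold.

## 4 Conclusion

Two observations account for the consistency in Theorem 3.1. The squares of the observations cancel in $\Delta_n$, apart from two boundary terms, so second moments suffice for the dimension reduction. The second averaging makes the one-step change of the noise $o_p(c/a)$, which is too small to interrupt the descent of the ratio. We have not considered dependent errors, shrinking jumps or a growing number of changes.

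## Supplementary Material: Proofs

### S.1 Dimension reduction

**Proof of Theorem 2.1.** This is the usual argument for a between-group scatter matrix. The differences $\mu^{(j)}-\mu^{(k)}$ span $\mathbb S$, so $\Gamma$ is self-adjoint, has finite rank and maps into $\mathbb S$. The form
$$\langle x,\Gamma x\rangle=\sum_{j<k}\pi_j\pi_k\langle x,\mu^{(j)}-\mu^{(k)}\rangle^2$$
vanishes only for $x\perp\mathbb S$. Hence $\Gamma$ is positive definite on $\mathbb S$ and zero on $\mathbb S^\perp$, which proves the first assertion. Finally, $\mu_{i+1}-\mu_i$ lies in $\mathbb S$, so it is orthogonal to a basis of $\mathbb S$ exactly when it is zero. ∎

**Proof of Theorem 2.2.** Subtracting $\bar\mu$ from the data changes neither $\Delta_n$ nor $\Gamma_n$. We may therefore assume that $\bar\mu=0$ and $E\|Y_i\|^2\le C$, with $C$ independent of $i$ and $n$. Expanding the squares gives
$$\Delta_n=\frac1n\sum_{i=1}^{n-1}U_i+\frac{Y_1^{\otimes2}+Y_n^{\otimes2}}{2n}-\bar Y^{\otimes2},\qquad U_i=Y_i\odot Y_{i+1}.$$
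The last two terms have expected norm $O(1/n)$. By independence, $EU_i=\mu_i\odot\mu_{i+1}$ and $E\|U_i\|_{HS}^2\le C^2$. Since $U_i$ and $U_j$ are independent for $|i-j|>1$,
$$E\Big\|\frac1n\sum_{i<n}(U_i-EU_i)\Big\|_{HS}^2\le\frac{3C^2}n .$$
As $\mu_{i+1}=\mu_i$ for all but $K$ indices, $n^{-1}\sum_{i<n}EU_i=\Gamma_n+O(1/n)$. This proves the first bound. The second follows by comparing the coefficients of $\Gamma_n$ and $\Gamma$. ∎

**Proof of Theorem 2.3.** Put $R_n=\|\Delta_n-\Gamma_n\|_{HS}$, so that $R_n=O_p(n^{-1/2})=o_p(\rho_n)$. By the min–max formula, corresponding ordered eigenvalues of $\Delta_n$ and $\Gamma_n$ differ by at most $R_n$. The operator $\Gamma_n$ is nonnegative, maps into $\mathbb S$ and tends to $\Gamma$. Thus $\hat\lambda_q$ has a positive limit in probability, while $|\hat\lambda_k|\le R_n$ for all $k>q$. The ratio defining $\hat q$ therefore tends in probability to 0 at $k=q$, and to 1 uniformly over $k>q$. So $\hat q=q$ with high probability.

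Since $(I-P)\Gamma_n=0$, we have $\hat\lambda_l(I-P)\hat v_l=(I-P)(\Delta_n-\Gamma_n)\hat v_l$, which gives (2.1). The Gram matrix of $P\hat v_1,\dots,P\hat v_q$ then tends in probability to the identity. Because $\dim\mathbb S=q$, it follows that $\sum_{l\le q}\langle x,\hat v_l\rangle^2\ge\|x\|^2/2$ for all $x\in\mathbb S$ with high probability. This gives (2.2). ∎

### S.2 Proof of Theorem 3.1(a)

**The noise.** By the Cauchy–Schwarz inequality and (2.1),
$$\max_{i,\,l\le q}|\langle(I-P)A\epsilon(i),\hat v_l\rangle|\le\Big(\frac1a\sum_{j=1}^n\|\epsilon_j\|^2\Big)^{1/2}\max_{l\le q}\|(I-P)\hat v_l\|=O_p(a^{-1/2})=o_p(c).\tag{S.1}$$
Hence $\eta:=\max_{i,\,l\le q}|\langle A\epsilon(i),\hat v_l\rangle|\le W_n+o_p(c)=o_p(c)$. Since $\tilde D\epsilon(i+1)-\tilde D\epsilon(i)=\{D\epsilon(i+a)-D\epsilon(i)\}/a$, each sequence $e(i)=\langle\tilde D\epsilon(i),\hat v_l\rangle$ satisfies
$$|e(i)|\le2\eta,\qquad|e(i+1)-e(i)|\le4\eta/a.\tag{S.2}$$

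**The signal.** Let $\Lambda(u)=(1-|u|/a)_+$. The step $x_j=\mathbf 1\{j>z\}$ has $Dx(i)=-\Lambda(i+a-1-z)$. By linearity,
$$\tilde D\mu(i)=-\sum_{k=1}^K\delta_k\,\beta(i-t_k-h),\qquad \beta(u)=\frac1a\sum_{j=0}^{a-1}\Lambda\Big(u+j-\frac{a-1}2\Big),$$
where $t_k=z_k-h-3(a-1)/2$. Note that $|t_k+3a-z_k|\le2$.

The function $\beta$ is even, takes values in $[0,1]$ and vanishes for $|u|\ge h$. As a Riemann sum, $\beta(ax)$ converges uniformly to
$$B(x)=\int_{-1/2}^{1/2}(1-|x+s|)_+\,ds,$$
which is continuous and is positive exactly on $(-3/2,3/2)$. We also have
$$\beta(u-1)-\beta(u)\ge a^{-1}\min(1,u/a)\,\beta(u)\qquad(u\ge1).\tag{S.3}$$
Indeed, with $w=u-1/2$, the left side telescopes to $\{\Lambda(w-a/2)-\Lambda(w+a/2)\}/a$. If $w\le a/2$, the expression in braces is $2w/a\ge u/a$. Otherwise it is $\Lambda(w-a/2)$, which is at least every term of the average $\beta(u)$.

**The ratio.** Fix $\tau$. Take any $r\in(0,1)$ small enough that $B(x-3/2)/B(x)\le\tau/2$ for $|x|\le r$, and put
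$$\kappa=\frac{1-\tau}2,\qquad b=\frac12\min_{-3/2+r/2\le x\le0}B(x)>0 .$$
With high probability, (2.2) holds and
$$8\eta<\kappa c\min(r,b).\tag{S.4}$$
The rest of the argument is deterministic on this event, for large $n$.

Call $\{i:|i-t_k|\le ra\}$ the $k$th *core*. Given $i$, choose a nearest $t_k$ and put $u=i-t_k$. Since $a/n\to0$, no other jump affects the statistic at $i$ or its neighbours. After changing the sign of $\hat v_l$ if necessary, the $l$th ratio is $N(i)/M(i)$, where
$$N(i)=|d\beta(u-h)+e(i)|+c,\qquad M(i)=|d\beta(u)+e(i+h)|+c,\qquad d=|\langle\delta_k,\hat v_l\rangle| .$$
By (2.2), some $l$ has $d\ge\|\delta_k\|/\sqrt{2q}$. As $\eta\le c\to0$, its ratio is $B(u/a-3/2)/B(u/a)+o(1)$ uniformly on the core. Hence $S_n<\tau$ on every core.

**Descent.** *Suppose that $S_n(i)<\tau$ and $|u|>ra$. Let $i'$ be the neighbour of $i$ towards $t_k$. Then $|u|<h$ and $S_n(i')<S_n(i)$.*

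To prove this, take $l$ attaining the minimum at $i$, and put $u'=i'-t_k$. From $c\le N(i)<\tau M(i)$ and (S.4),
$$d\beta(u)\ge M(i)-c-2\eta\ge\kappa M(i)\ge\kappa c>2\eta .$$
In particular $|u|<h$ and $d\ge\kappa c$, and the absolute value in $M(i)$ can be dropped. By (S.2), (S.3) and the evenness of $\beta$,
$$M(i')\ge M(i)+\frac{r\,d\beta(u)-4\eta}a\ge M(i)\Big(1+\frac{r\kappa-4\eta/c}a\Big).$$
For the numerator, if $u<0$ then $\beta(u-h)=\beta(u'-h)=0$. If $u>0$, then (S.3) and the convergence to $B$ give
$$d\beta(u-h)\ge d\beta(u'-h)\ge\kappa cb>2\eta,$$
so the absolute values in $N(i)$ and $N(i')$ can be dropped. In both cases (S.2) yields
$$N(i')\le N(i)+\frac{4\eta}a\le N(i)\Big(1+\frac{4\eta/c}a\Big).$$
Since $8\eta/c<r\kappa$, we obtain $S_n(i')\le N(i')/M(i')<N(i)/M(i)=S_n(i)$, as claimed.

**Conclusion.** Repeating the descent joins every index with $S_n<\tau$ to a core within the same run. All such indices lie within $h$ of some $t_k$, so different cores lie in different runs. Thus $\hat K=K$. If $i$ is interior to the $k$th run and outside its core, then $i'$ is also interior and has a smaller value of $S_n$. So $i_k$ lies in the core, and $|\hat z_k-z_k|\le ra+2$. As $r$ can be arbitrarily small, the proof is complete. ∎

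### S.3 Proof of Theorem 3.1(b)

By taking an orthonormal basis of $\mathbb S$, it suffices to treat $\xi_j=\langle\epsilon_j,v\rangle$ for a fixed unit vector $v\in\mathbb S$. Kolmogorov's inequality states that $\Pr(\max_{m\le n}|\sum_{j\le m}\xi_j|>x)\le n\sigma^2/x^2$. Hence $W_n=O_p(\sqrt n/a)$, which settles the second case.

In the first case put $L=\sqrt{a/\log n}$. By (3.1), $Lc\to\infty$ and $nL^{-4}\to0$. With high probability, therefore, all $\xi_j$ equal their truncations $\xi_j'=\xi_j\mathbf 1\{|\xi_j|\le L\}$. Also $|E\xi_j'|\le\sigma^2/L=o(c)$.

Bernstein's inequality states that a sum of independent centered variables, each bounded in absolute value by $G$ and with total variance at most $V$, exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2V+2Gx/3)\}$. For fixed $\theta>0$ and $|J|\le a$, it gives
$$\Pr\Big\{\Big|\sum_{j\in J}(\xi_j'-E\xi_j')\Big|>\theta ac\Big\}\le2\exp\Big\{-\frac{\theta^2(Lc)^2\log n}{2\sigma^2+4\theta Lc/3}\Big\}=o(n^{-2}).$$
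There are at most $n^2$ intervals $J$, so $W_n=o_p(c)$. ∎

### S.4 Proof of Theorem 3.2

**Lemma S.1.** *Under the conditions of Theorem 2.3 and Assumption 3.1, suppose that $\limsup\Pr(W_n>24\theta c)>0$ for some $\theta>0$. Then MPULSE is not consistent at any $\tau\in(0,1)$ with $\tau>(1+\theta/\sqrt{2q})^{-1}$.*

**Proof.** Cut each segment into blocks of length $g=\lceil a/2\rceil$, the last possibly shorter. For large $n$, an interval of length at most $a$ meets at most four blocks. Its sum within each block is a difference of two initial sums. So $W_n>24\theta c$ forces an initial sum in some block to have norm above $3\theta ac$. There are $O(n/a)$ blocks. Hence, for some $k$ and along a subsequence,
$$p_n:=\Pr\Big\{\max_{0\le m<g}\Big\|\sum_{j=0}^mX_j\Big\|>3\theta ac\Big\}\ge\frac{C_0a}n,$$
where $C_0>0$ and the $X_j$ are independent copies of $P\epsilon^{(k)}$.

Let $T_m=\sum_{j=0}^m(1-j/a)X_j$. For $j<g$, the reciprocals of these weights increase within $[1,2]$. Summation by parts therefore gives $\|\sum_{j\le m}X_j\|\le3\max_{j\le m}\|T_j\|$. It follows that $\Pr(\max_{m<g}\|T_m\|>\theta ac)\ge p_n$.

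Take an interval $[i,i+5a)$ inside segment $k$ and set $X_j=P\epsilon_{i+h+2a-1+j}$. The definition of $\tilde D$ gives
$$\tilde Dx(i)=\frac1a\sum_{j=0}^{3a-2}\{\Lambda(j-a+1)-\Lambda(j-2a+1)\}\,x_{i+j}.$$
Thus $P\tilde D\epsilon(i)$ and $P\tilde D\epsilon(i+h)+T_m/a$ are independent of $X_0,\dots,X_m$, and each has second moment at most $3\sigma^2/a$.

Choose $s=o(c)$ with $as^2\to\infty$. Condition on the first $m$ with $\|T_m\|>\theta ac$ and apply Chebyshev's inequality. For large $n$ this gives
$$\Pr\big\{\|P\tilde D\epsilon(i)\|\le s,\ \|P\tilde D\epsilon(i+h)\|\ge\theta c-s\big\}\ge p_n/2 .$$
The middle third of the segment contains order $n/a$ disjoint intervals of length $5a$. By independence, one of the corresponding events occurs with probability bounded away from zero. There $\tilde D\mu(i)=\tilde D\mu(i+h)=0$, so (S.1) and (2.2) give
$$S_n(i)\le(1+\theta/\sqrt{2q})^{-1}+o_p(1).$$

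At the two indices one quarter and three quarters along the segment, $S_n\to1$ in probability, because $E\|\tilde D\epsilon(j)\|^2\le3\sigma^2/a=o(c^2)$ for every $j$. With probability bounded away from zero along the subsequence, a run therefore lies between these two indices. Its estimate is at distance of order $n$ from every change point, which rules out consistency. ∎

**Proof of (a).** Lemma S.1 forces $W_n=o_p(c)$, and hence $\eta=o_p(c)$. For large $n$ and $\hat q=q$,
$$\min_iS_n(i)\ge\frac c{c+2\eta+\max_k\|\delta_k\|}.$$
If $c\ge c_0>0$ along a subsequence, the right side is at least $(2+\max_k\|\delta_k\|/c_0)^{-1}$ with high probability. Every smaller threshold then gives $\hat K=0$. So $c\to0$. ∎

**Proof of (b).** Direct substitution verifies (3.1) and $c\to0$, and shows that $ac\sim n^{1/4}\log^{5/2}n$. The tail $\Pr(|\xi_1|>x)$ has order $x^{-\nu}$ with $\nu<4$. Hence $\max_i|\xi_i|/(ac)\to\infty$ in probability. Since $W_n\ge\|\delta_1\|\max_i|\xi_i|/a$, Lemma S.1 applies for every $\theta>0$, and so excludes every $\tau\in(0,1)$. ∎

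## References

Aston, J. A. D. and C. Kirch (2012). Detecting and estimating changes in dependent functional data. *Journal of Multivariate Analysis* 109, 204–220.

Bathia, N., Q. Yao and F. Ziegelmann (2010). Identifying the finite dimensionality of curve time series. *Annals of Statistics* 38, 3352–3386.

Berkes, I., R. Gabrys, L. Horváth and P. Kokoszka (2009). Detecting changes in the mean of functional observations. *Journal of the Royal Statistical Society, Series B* 71, 927–946.

Cheng, D., Z. He and A. Schwartzman (2020). Multiple testing of local extrema for detection of change points. *Electronic Journal of Statistics* 14, 3705–3729.

Eichinger, B. and C. Kirch (2018). A MOSUM procedure for the estimation of multiple random change points. *Bernoulli* 24, 526–564.

Huang, J., J. Wang, L. Zhu and X. Zhu (2022). Multiple change point detection in tensors. arXiv:2206.13004.

von Neumann, J. (1941). Distribution of the ratio of the mean square successive difference to the variance. *Annals of Mathematical Statistics* 12, 367–395.

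Yu, L., L. Feng and X. Zhu (2025). Functional change point detection via adjacent deviation subspace. arXiv:2506.15143.

Yu, L., L. Zhu, R. Zhu and X. Zhu (2023). Corrected kernel principal component analysis for model structural change detection. arXiv:2307.07827.

Zhao, W., X. Zhu and L. Zhu (2023). Detecting multiple change points: the PULSE criterion. *Statistica Sinica* 33, 431–451. Our description follows Section 2 of arXiv:2003.01280.
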